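\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{example}[lem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title[Multiple Walsh matrices beyond restricted isometry]{Sparse reconstruction with multiple Walsh matrices beyond the restricted isometry property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Form an $m\times N$ matrix from several copies of the first $n$ columns of a Walsh matrix, each multiplied by a diagonal matrix whose entries are independent and uniform on $\{\pm1,\pm3,\ldots,\pm(L-1)\}$. For $L=4$, Au-Yeung showed that on the order of $s\log^4N$ rows suffice to reconstruct all $s$-sparse vectors by $\ell_1$ minimization. We determine the threshold for reconstruction up to absolute constants, for every even $L$, when $m$ and $n$ are powers of two, $N\ge 2m$ and $s\ge2$.

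The threshold depends on the alphabet. For two square blocks, the largest recoverable sparsity has order $m/(\log m\log\log m)$ when $L=4$, and order $m/\log m$ when $L\ge\log m$. The restricted isometry property fails beyond the first of these orders for every $L$. For square blocks, no distribution of independent identically distributed entries improves on the order $m/\log m$, and no choice of real diagonal matrices improves on $m\log\log m/\log m$.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

A simple way to obtain a redundant dictionary is to place several orthonormal systems side by side. Au-Yeung \cite{AuYeung} proposed a random dictionary of this kind, called Sparse City. All of its blocks come from one Walsh matrix, and each block has its rows multiplied by random numbers from the alphabet $\{\pm1,\pm3\}$. The resulting matrix $A\in\R^{m\times N}$ can be applied quickly and, up to a scale factor, in integer arithmetic.

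Given $y=Ax$, where $x$ has at most $s$ nonzero entries, one tries to find $x$ by solving
\[
(P1)\qquad \min\|z\|_1\quad\text{subject to}\quad Az=y .
\]

\begin{defn}
The matrix $A$ \emph{recovers sparsity $s$} if every $s$-sparse $x$ is the unique solution of (P1) with $y=Ax$. We write $s_*(A)$ for the largest such $s$.
\end{defn}

The usual route to recovery is the restricted isometry property (RIP), which asks that $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $s$-sparse $x$, with a fixed $\delta<1$. It is established in \cite{AuYeung} when $m$ is at least a constant multiple of $s\log^4N$. We ask how far the resulting recovery guarantee can be improved, and whether the choice of four letters matters.

The choice does matter. Recovery breaks down when two blocks happen to be nearly proportional on an affine subspace of Walsh frequencies. Agreement to constant precision already destroys the RIP, and a finer alphabet does little to prevent such agreement. To mislead (P1), the agreement must be much more precise, and a finer alphabet makes this much less likely. We turn this observation into matching upper and lower bounds.

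\subsection{Application}
Take two square blocks, $A=[\,D_1W\mid D_2W\,]$. Replacing the four letters by the odd integers of absolute value at most about $\log m$ keeps the fast transform and the integer arithmetic, and requires $O(\log\log m)$ bits per diagonal entry. By Corollary \ref{cor:square}, it raises $s_*(A)$ from order $m/(\log m\log\log m)$ to order $m/\log m$.

There is also a geometric consequence. For the larger alphabet, the Walsh multiplier $T=W^*D_2^{-1}D_1W$ satisfies, with high probability,
\begin{equation}\label{eq:kashin}
\|x\|_2\le C\sqrt{\frac{\log m}{m}}\,\big(\|x\|_1+\|Tx\|_1\big)\qquad\text{for all }x\in\R^m .
\end{equation}
This is inequality \eqref{eq:robust} below, applied to the kernel vector $(x,-Tx)$.

\subsection{Notation}\label{sec:notation}
Logarithms are natural unless a base is shown. The letters $c,C,c_0,C_0,\ldots$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$. The Euclidean norm on $\R^b$ is written $|\cdot|$.

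Throughout, $n\le m$ are powers of two and $L\ge2$ is even. Let $W$ be the orthogonal Walsh matrix of order $m$, and let $W_n^m$ consist of its first $n$ columns. We study
\begin{equation}\label{eq:model}
A=\big[\,D_1W_n^m\mid D_2W_n^m\mid\cdots\mid D_bW_n^m\,\big]\in\R^{m\times N},\qquad N=nb .
\end{equation}
Except in Theorem \ref{thm:all}, the entries of the diagonal matrices $D_j$ are independent and uniform on
\[
\sqrt{\frac{3}{L^2-1}}\ \{\pm1,\pm3,\ldots,\pm(L-1)\}.
\]
They are symmetric, have variance one, and are bounded by $\sqrt3$. The scale factor has no effect on (P1). The model of \cite{AuYeung} is the case $L=4$.

Put $r=m/n$, let $G$ be the vector space over $\mathbb F_2$ with $n$ elements, and let $\chi_w(u)=(-1)^{u\cdot w}$. The matrix $W_n^m$ consists of $r$ rescaled copies of the Walsh matrix of order $n$, one above another. We index the rows of $A$ by $(i,w)\in\{1,\ldots,r\}\times G$ and the columns by $(u,j)\in G\times\{1,\ldots,b\}$. Let $\theta_j(i,w)$ be the entry of $D_j$ in row $(i,w)$, and let $\theta(i,w)=(\theta_j(i,w))_{j\le b}$. For $x\in\R^N$ define
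\[
\hat x(w)=\Big(\sum_{u\in G}x(u,j)\chi_w(u)\Big)_{j\le b}\in\R^b .
\]
Up to column signs, which play no role,
\begin{equation}\label{eq:rows}
(Ax)(i,w)=\frac{\langle\theta(i,w),\hat x(w)\rangle}{\sqrt m},
\qquad \sum_{w\in G}|\hat x(w)|^2=n\|x\|_2^2 .
\end{equation}
For $\xi\in\R^b$, the vector $\chi_w\otimes\xi\in\R^N$ has entries $\chi_w(u)\xi_j$. Thus $\langle\chi_w\otimes\xi,x\rangle=\langle\xi,\hat x(w)\rangle$.

For an integer $1\le s\le N$ set
\[
t=\min\{s,n\},\qquad \Gamma=s\log\frac{eN}{s},\qquad \Psi=t\,\log(en)\,\log\frac{en}{t}.
\]
The quantity $\Gamma$ is the familiar number of rows for a Gaussian matrix. The quantity $\Psi$ accounts for the affine subspaces of $G$.

\subsection{Main results}
Define
\begin{equation}\label{eq:mstar}
m_*=\Gamma+\frac{\Psi}{\log K},\qquad\text{where}\qquad K=\min\Big\{L,\ 2+\frac{\Psi}{\Gamma}\Big\}.
\end{equation}
Our first theorem says that $m_*$ is the threshold for recovery.

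\begin{thm}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for the random matrix $A$ of Section \ref{sec:notation}.
\begin{enumerate}[(a)]
\item If $m\ge Cm_*$, then $A$ recovers sparsity $s$ with probability at least $1-1/m$.
\item If $N\ge2m$, $s\ge2$ and $m\le cm_*$, then $A$ recovers sparsity $s$ with probability at most $\min\{0.01,\,8n^{-1/4}\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:square}
Let $n=m\to\infty$, and let the even number $L$ depend on $m$ in any way. With probability tending to one,
\begin{align*}
s_*(A)&\asymp\frac{m}{\log m}\cdot\frac{\log\min\{L,\log m\}}{\log\log m}&&\text{if } b=2,\\
s_*(A)&\asymp\frac{m}{\log m}\cdot\frac{\log\min\{L,\log\log m\}}{\log\log m}&&\text{if } b=m.
\end{align*}
\end{cor}

\begin{proof}
Suppose that $\sqrt{\log m}\le m/s\le\log^2m$. Then $\Psi\asymp s\log m\log\log m$. Moreover, $\Psi/\Gamma\asymp\log m$ if $b=2$, and $\Psi/\Gamma\asymp\log\log m$ if $b=m$. In both cases $m_*\asymp\Psi/\log K$. Apply Theorem \ref{thm:main} with $s$ equal to a small, and then a large, constant multiple of the displayed expression.
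\end{proof}

Part (a) of Theorem \ref{thm:main} comes from the following estimate, which also covers noise and vectors that are only approximately sparse.

\begin{thm}\label{thm:robust}
Let $1/L\le\eps\le1/2$, and suppose that
\begin{equation}\label{eq:hyp}
m\ge C\eps^{-2}\,\Gamma\qquad\text{and}\qquad m\log(1/\eps)\ge C\Psi .
\end{equation}
With probability at least $1-\eps^{cm/t}$,
\begin{equation}\label{eq:robust}
\|v\|_2\le\frac{\|v\|_1}{4\sqrt s}+\frac{C}{\eps}\|Av\|_2\qquad\text{for all }v\in\R^N .
\end{equation}
On this event, if $\|y-Ax\|_2\le\eta$ and $x^\sharp$ minimizes $\|z\|_1$ subject to $\|y-Az\|_2\le\eta$, then for every set $S$ of at most $s$ coordinates,
\[
\|x^\sharp-x\|_2\le s^{-1/2}\|x_{S^c}\|_1+4C\eta/\eps .
\]
\end{thm}

The gain from a large alphabet cannot be obtained from the RIP of $A$.

\begin{prop}\label{prop:rip}
Let $b\ge2$, $s\ge2$ and $\Psi\ge50m$. For every $L$, with probability at least $1-8n^{-1/4}$ there is a nonzero $s$-sparse $x$ such that
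\[
\|Ax\|_2\le4e^{-\Psi/(32m)}\|x\|_2 .
\]
\end{prop}

Take $n=m$, $b=2$, $L\ge\log m$ and $s=\lfloor cm/\log m\rfloor$. Then (P1) recovers every $s$-sparse vector, although $A$ shrinks one of them by a power of $\log m$. The proposition also shows that a bound $\|Ax\|_2\ge c\eps\|x\|_2$ on $s$-sparse vectors requires a condition like the second one in \eqref{eq:hyp}.

Finally, we limit what any other choice of diagonal entries can achieve.

\begin{thm}\label{thm:all}
Let $n=m\ge16$ and $b\ge2$, and let $D_1,\ldots,D_b$ in \eqref{eq:model} be arbitrary real diagonal matrices.
\begin{enumerate}[(a)]
\item One always has $s_*(A)\le Cm\log\log m/\log m$. If the entries take at most $L\ge2$ values, then also $s_*(A)\le Cm\log L/\log m$.
\item If the entries are independent with any common distribution, which may depend on $m$, then $s_*(A)\le16m/\log_2m$ with probability at least $1-8m^{-1/4}$.
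\end{enumerate}
\end{thm}

For two square blocks, an alphabet of $\log m$ letters is therefore optimal, up to a constant, among all distributions of independent identically distributed entries. We leave open whether dependent or deterministic entries can gain the remaining factor $\log\log m$.

\subsection{Related Work}
Romberg and Neelamani \cite{RN} studied the Fourier analogue of \eqref{eq:model}. The chaos estimates of Krahmer, Mendelson and Rauhut \cite{KMR} give the RIP for matrices of this type with $O(s\log^2s\log^2N)$ rows; see \cite{EYRW,ZGSL}.

More is known about randomly sampled rows of a single Walsh matrix. B\l asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR} used subspaces and a second moment argument to prove a lower bound of order $s\log s\log(N/s)$. Improving on Haviv and Regev \cite{HR}, Burstein, Iosevich and Krause \cite{BIK1} proved the RIP with this number of rows. When a fixed proportion of the rows is kept, this corresponds to sparsity $N/(\log N\log\log N)$. The same order appears in the selection of a proportion of characters, where the $L_1$ and $L_2$ norms are compared up to a factor $\sqrt{\log N\log\log N}$ \cite{Tal,BIK2}. Inequality \eqref{eq:kashin} has no iterated logarithm because the multiplier takes many values. It does not settle the question for subsets of characters.

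Recovery without the RIP is known for matrices with independent heavy-tailed entries \cite{DLR,LM}, where it is the upper inequality in the RIP that fails. Here the entries are bounded and the lower inequality fails.

Several ideas in our proofs are borrowed. Lemma \ref{lem:learn} is the mistake bound for the $p$-norm perceptron \cite{Gen,GLS}, and T.~Zhang \cite{TZ} used such bounds to estimate covering numbers. The encoding of level sets in Lemma \ref{lem:profile} is in the spirit of \cite{HR} and of the entropic descent and online compression methods of \cite{BIK1,BIK2}. Small ball probabilities were used for sparse recovery in \cite{LM}, and changes of measure were used for smallest eigenvalues in \cite{Mou,Oli}. Lemma \ref{lem:random} and Proposition \ref{prop:rip} adapt the argument of \cite{BLLMR}. Lemma \ref{lem:cube} is the classical cube lemma, which also underlies Bourgain's example in \cite{GMPT}.

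Our proof of Theorem \ref{thm:robust} runs a second perceptron on the random rows themselves. This extracts a gain of order $\log(1/\eps)$ per row at all amplitude scales at once. For the matching lower bound, we convert approximate agreement between blocks into an exact competitor in (P1).

\section{Mathematical tools}

We first estimate small ball probabilities. We then prove two deterministic lemmas for the upper bound, and finish with the tools for the lower bounds.

\begin{lem}\label{lem:ball}
Let $\theta_1,\theta_2,\ldots$ be independent and distributed as the diagonal entries. Let $Z=\sum_{j\le b}v_j\theta_j$, where $|v|=1$.
\begin{enumerate}[(a)]
\item $\PP(|Z|\ge1/2)\ge3/16$.
\item If $1/L\le\eps\le1/2$, then $\PP(|Z|<\eps)\le\eps^{1/20}$.
\item If $0<\rho\le1$ and $\sigma\ge2$ is even, then
\[
\PP\big(|\theta_1+\theta_2|\le\rho\ \big|\ \theta_2\big)\ge\frac\rho4,
\qquad
\PP\big(|\theta_1+\cdots+\theta_\sigma|\le\rho\sqrt\sigma\big)\ge\frac{\rho}{12}.
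\]
\end{enumerate}
\end{lem}

\begin{proof}
Since $\E Z^2=1$ and $\E Z^4\le3$, part (a) is the Paley--Zygmund inequality.

For (b), add to each unscaled letter an independent variable $U_j$, uniform on $[-1,1]$. The resulting vector $X$ is uniform on $[-L,L]^b$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ \cite{Ball}, so $\langle X,v\rangle$ has density at most $1/(\sqrt2L)$. By Chebyshev's inequality, $|\langle U,v\rangle|\le1\le\eps L$ with probability at least $2/3$. Hence
\[
\tfrac23\,\PP(|Z|<\eps)\le\PP(|\langle X,v\rangle|\le2\eps L)\le2\sqrt2\,\eps .
\]
Thus $\PP(|Z|<\eps)\le\min\{5\eps,13/16\}\le\eps^{1/20}$. For the last step, use the first term when $\eps\le1/25$ and the second otherwise.

The first bound in (c) holds because $-\theta_2$ is a letter and consecutive letters are at most $4/L$ apart. For the second, the sum is distributed as $Y-Y'$, where $Y,Y'$ are independent copies of a centered variable of variance $\sigma/2$. The interval $[-\sqrt\sigma,\sqrt\sigma]$ contains $Y$ with probability at least $1/2$. Divide it into at most $3/\rho$ intervals of length at most $\rho\sqrt\sigma$. By Cauchy--Schwarz, $Y$ and $Y'$ lie in the same one with probability at least $\rho/12$.
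\end{proof}

An \emph{instruction} is a pair $(a,\tau)$ with $a\in\R^N$, $\|a\|_\infty\le2$ and $\tau>0$. It tells a learner that its current guess is too small in the direction $a$, by about $\tau$.

\begin{lem}\label{lem:learn}
Let $1\le s\le N$. There is a rule, depending only on $N$ and $s$, that assigns a guess $h_j\in\R^N$ to each list of instructions $(a_1,\tau_1),\ldots,(a_j,\tau_j)$, with $h_0=0$, and has the following property. If $\|x\|_2\le1$, $\|x\|_1\le4\sqrt s$ and $\langle a_i,x-h_{i-1}\rangle\ge\tau_i-y_i$ for all $i\le j$, then
\[
\sum_{i\le j}\tau_i^2\le Cs\log\frac{eN}{s}+4\sum_{i\le j}y_i^2 .
\]
\end{lem}

\begin{proof}
Let $p=2+\log(N/s)$, let $p'$ be its conjugate exponent, and put $\Phi(z)=\frac12\|z\|_p^2$. We use the standard smoothness inequality
\[
\Phi(z+v)\le\Phi(z)+\langle\nabla\Phi(z),v\rangle+\tfrac{p-1}{2}\|v\|_p^2 .
\]
Set $\Lambda=4(p-1)N^{2/p}$, $z_j=\Lambda^{-1}\sum_{i\le j}\tau_ia_i$ and $h_j=\nabla\Phi(z_j)$. The quantity $\langle z_j,x\rangle-\Phi(z_j)$ starts at zero and never exceeds $\frac12\|x\|_{p'}^2$. At step $i$ it increases by at least
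\[
\Lambda^{-1}\big(\tau_i(\tau_i-y_i)-\tau_i^2/2\big)\ge\Lambda^{-1}\big(\tau_i^2/4-y_i^2\big).
\]
By H\"older's inequality, $\|x\|_{p'}\le\|x\|_1^{1-2/p}\|x\|_2^{2/p}\le4s^{1/2-1/p}$. Therefore $\Lambda\|x\|_{p'}^2\le64ps(N/s)^{2/p}\le64e^2ps$, and the lemma follows.
\end{proof}

Put $\lambda_l=2^{-l}\sqrt t$, and let $l_0$ be the first index with $\lambda_{l_0}\le2^{-8}$. A \emph{profile} is a sequence $(E_1,\ldots,E_{l_0})$ of disjoint subsets of $G$. The next lemma finds a profile with a short description that locates a fixed share of the energy of $\hat x$. The length of the description does not depend on $b$.

\begin{lem}\label{lem:profile}
There is a probability distribution $\pi$ on profiles, depending only on $n$ and $t$, with the following property. For each $x\in\R^N$ with $\|x\|_2=1$ and $\|x\|_1\le4\sqrt s$, there is a profile such that
\begin{gather}
\sum_l\lambda_l^2|E_l|\le n,\qquad
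\sum_l\lambda_l^2\,\big|\{w\in E_l:|\hat x(w)|\ge2\lambda_l\}\big|\ge c_0n,\label{eq:mass}\\
\sum_l\lambda_l^2\log\frac1{\pi_l(E_1,\ldots,E_l)}\le C\Psi .\label{eq:code}
\end{gather}
Here $\pi_l$ is the marginal distribution of the first $l$ sets.
\end{lem}

\begin{proof}
We first replace $\hat x$ by a scalar function. For a uniform sign vector $\gamma\in\{\pm1\}^b$, let
\[
v(u)=\frac18\sum_j\gamma_jx(u,j),\qquad
\phi(w)=\langle\chi_w,v\rangle=\frac18\langle\gamma,\hat x(w)\rangle ,
\]
and let $B=\{w:|\hat x(w)|/16\le|\phi(w)|\le|\hat x(w)|/2\}$. Lemma \ref{lem:ball}(a) with $L=2$ and Chebyshev's inequality give $\PP(w\in B)\ge3/16-1/16=1/8$. Also $\E\|v\|_2^2=1/64$. We can therefore fix $\gamma$ so that
\[
\frac1n\sum_{w\in B}|\hat x(w)|^2-4\|v\|_2^2\ge\frac1{16}.
\]
The first term is at most one, so $\|v\|_2\le1/2$. Since also $\|v\|_1\le\|x\|_1/8$, we obtain
\[
\|\phi\|_\infty\le\|v\|_1\le\sqrt t/2=\lambda_1,\qquad \sum_{w\in B}\phi(w)^2\ge2^{-12}n .
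\]

Run the rule of Lemma \ref{lem:learn}, with $(n,t)$ in place of $(N,s)$, through the levels $l=1,\ldots,l_0$ without restarting it. At level $l$, as long as the current guess $h$ satisfies $\langle a,v-h\rangle\ge\lambda_l$ for some $a=\pm\chi_w$, issue the instruction $(a,\lambda_l)$. By that lemma the process ends, and the numbers $k_l$ of instructions at level $l$ satisfy
\[
\sum_lk_l\lambda_l^2\le Ct\log(en/t).
\]
At the end of level $l$ we have $|\phi(w)-\langle\chi_w,h\rangle|<\lambda_l$ for all $w$. At that moment, let $E_l$ consist of the $w$ that lie in no earlier set and satisfy $|\langle\chi_w,h\rangle|\ge2\lambda_l$.

Then $\lambda_l\le|\phi|\le6\lambda_l$ on $E_l$, and $|\phi|\le3\lambda_{l_0}$ outside all the sets. The first inequality in \eqref{eq:mass} follows from $\sum_w\phi(w)^2\le n$. On $B\cap E_l$ we have $|\hat x|\ge2|\phi|\ge2\lambda_l$, and
\[
36\sum_l\lambda_l^2|B\cap E_l|\ge2^{-12}n-9\lambda_{l_0}^2n\ge7\cdot2^{-16}n .
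\]
This proves the second inequality.

Record the run as a string in $2n+1$ symbols, one for each $\pm\chi_w$ and one for the end of a level. The sets $E_1,\ldots,E_l$ can be computed from the first $k_1+\cdots+k_l+l$ symbols, without knowledge of $x$. Let $\pi$ be the law of the profile computed from a string of independent uniform symbols. Since $\lambda_l^2$ decreases geometrically, the left side of \eqref{eq:code} is at most
\[
\log(2n+1)\sum_l\lambda_l^2\sum_{l'\le l}(k_{l'}+1)
\le\tfrac43\log(2n+1)\sum_l\lambda_l^2(k_l+1)\le C\Psi .\qedhere
\]
\end{proof}

The lower bounds rest on the following vectors.

\begin{example}\label{ex:comb}
Let $F\subset G$ be an affine subspace with $q$ points, and let $a\in\R^b$. Define $x_{F,a}\in\R^N$ by $\hat x_{F,a}(w)=1_F(w)\,a$. The function $n^{-1}\sum_{w\in F}\chi_w$ has $n/q$ nonzero values, each of modulus $q/n$. Hence $x_{F,a}$ has $n/q$ nonzero entries for each nonzero entry of $a$, and
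\[
\|x_{F,a}\|_1=\|a\|_1,\qquad \|x_{F,a}\|_2^2=\frac qn|a|^2 .
\]
By \eqref{eq:rows}, $Ax_{F,a}$ vanishes outside the $rq$ rows with $w\in F$.
\end{example}

\begin{lem}\label{lem:random}
Attach independent identically distributed data to the points of $G$. Suppose that each point is declared good according to its own data, with probability $\alpha$. Let $q=2^d$ satisfy
\[
q\le n^{1/4},\qquad q\log(1/\alpha)\le\tfrac14(d+1)\log n .
\]
For each affine subspace $F$ with $q$ points, let $\mathcal H_F$ be an event of probability at least $1/2$ that depends only on the data in $F$ and is independent of the set of good points. Then, with probability at least $1-8n^{-1/4}$, there is such an $F$ for which all points of $F$ are good and $\mathcal H_F$ holds.
\end{lem}

When no event $\mathcal H_F$ is specified, we take the sure event.

\begin{proof}
We may assume $n\ge16$. Let $X$ count the subspaces with the required properties. Each subspace is counted with probability at least $\alpha^q/2$, and disjoint subspaces give independent events.

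Fix $F$ and choose $F'$ uniformly. A given set of $j+1$ affinely independent points lies in $F'$ with probability at most $(q/n)^{j+1}$. Thus $F\cap F'$ has dimension $j$ with probability at most $(q^2/n)^{j+1}\le n^{-(j+1)/2}$. In that case both subspaces are counted with probability at most $\alpha^{2q-2^j}$. Since $(j+1)2^{-j}$ is nonincreasing on the nonnegative integers, $\alpha^{-2^j}\le n^{(j+1)/4}$ for $j\le d$. Therefore
\[
\PP(X=0)\le\frac{\operatorname{Var}X}{(\E X)^2}\le4\sum_{j=0}^dn^{-(j+1)/4}\le8n^{-1/4}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cube}
A subset of $G$ of density at least $\alpha$ contains an affine subspace with $q=2^d$ points, provided that $n(\alpha/2)^q\ge1$.
\end{lem}

\begin{proof}
If a set $\Omega$ has density $\beta$ and at least two points, averaging gives $h\ne0$ such that $\Omega\cap(\Omega+h)$ has density at least $\beta^2/2$. Pass to its image in the quotient by $\{0,h\}$, and repeat. After $j<d$ steps the density is at least $2(\alpha/2)^{2^j}$. The number of points is then at least $2^{1-j}n(\alpha/2)^{2^j}\ge2n(\alpha/2)^q\ge2$, so we can continue. The preimage of any point that remains after $d$ steps is the required subspace.
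\end{proof}

We also use three known results.

\begin{prop}\label{prop:known}
In (b) and (c), all entries are independent, identically distributed, symmetric, of variance one, and bounded by $\sqrt3$.
\begin{enumerate}[(a)]
\item {\rm\cite[Theorem 10.11]{FR}} If an $m\times N$ matrix recovers sparsity $2k$, then $m\ge k\log(N/(4k))/\log9$.
\item {\rm\cite[Theorem 1.1]{RV}} Let $J\ge r$ and $a>0$. The least singular value of a $J\times r$ matrix is at most $a(\sqrt J-\sqrt{r-1})$ with probability at most $(Ca)^{J-r+1}+e^{-cJ}$.
\item {\rm(\cite{LPRT}; see also \cite{GKKMR})} If $J\ge C_0M$, then with probability at least $1/2$ the absolute convex hull of $J$ random vectors in $\R^M$ contains every $v$ with $\|v\|_\infty\le c$ and $\|v\|_2\le c\sqrt{\log(eJ/M)}$.
\end{enumerate}
\end{prop}

\section{Proof of recovery (Theorems \ref{thm:robust} and \ref{thm:main}(a))}

We let the learner of Lemma \ref{lem:learn} read the rows of $A$ one at a time. Suppose that $Ax$ is small. Any row on which the current guess has a large measurement then provides a correction towards $x$. The total amount of correction is limited, so most rows must give the guess a small measurement. But the guess is formed before the row is read, and each such event has probability at most $\eps^{1/20}$.

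\subsection*{A procedure that does not depend on $x$}
A \emph{plan} consists of a profile $(E_l)$ and a vector $\xi(i,w)\in\{0\}\cup\{\pm1\}^b$ for each row with $w\in\bigcup_lE_l$. Given a plan, visit the rows with $w\in E_1$, then those with $w\in E_2$, and so on, using a fixed order within each level. Maintain a guess $h\in\R^N$ by the rule of Lemma \ref{lem:learn}. At a row $(i,w)$ of level $l$, write $\xi=\xi(i,w)$, $\theta=\theta(i,w)$ and $\zeta=\langle\theta,\hat h(w)\rangle$, and proceed as follows.
\begin{itemize}
\item If $\xi\ne0$, the row is a \emph{hint}. Issue the instruction $(\chi_w\otimes\xi,\lambda_l/2)$.
\item If $\xi=0$, $|\hat h(w)|\ge\lambda_l$ and $|\zeta|\ge\eps\lambda_l$, the row is a \emph{hit}. Issue the instruction $(-\operatorname{sign}(\zeta)\,\chi_w\otimes\theta,\ \eps\lambda_l)$.
\item If $\xi=0$, $|\hat h(w)|\ge\lambda_l$ and $|\zeta|<\eps\lambda_l$, the row is a \emph{miss}. Issue no instruction.
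\item Otherwise, skip the row.
\end{itemize}

Put $\beta=\frac1{40}\log(1/\eps)$ and $\beta_0=\frac1{40}\log2$, so that $\beta\ge\beta_0$. Define $C_1$ by $e^{-C_1}=1-e^{-\beta_0}$. Give a miss the score $\beta$, a hit the score $-C_1$, and every other row the score zero. Let $Y_l$ be the total score of the first $l$ levels.

Fix a plan. The guess at a row depends only on earlier rows of $A$. By Lemma \ref{lem:ball}(b), a row with $\xi=0$ and $|\hat h(w)|\ge\lambda_l$ is a miss with conditional probability at most $e^{-2\beta}$. The exponential of its score therefore has conditional expectation at most $e^{-\beta}+e^{-C_1}\le1$. It follows that
\begin{equation}\label{eq:super}
\E\,e^{Y_l}\le1\qquad\text{for every plan and every } l .
\end{equation}

Let $\kappa=c_0\beta_0/4$, and define a distribution $P$ on plans as follows. The profile has law $\pi$. Given the profile, the vectors $\xi(i,w)$ are independent. Each is zero with probability $e^{-\kappa}$, and is otherwise uniform on $\{\pm1\}^b$. Set $u=c_0\beta m/(4t)$. By \eqref{eq:super}, Markov's inequality and a union bound, with probability at least $1-e^{-u}$ the matrix $A$ satisfies
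\begin{equation}\label{eq:event}
\log\E_P\,e^{Y_l}\le u+l\qquad(1\le l\le l_0).
\end{equation}
Note that $e^{-u}=\eps^{cm/t}$. From now on we fix such a matrix.

\subsection*{A plan adapted to $x$}
Let $\|x\|_2=1$ and $\|x\|_1\le4\sqrt s$. We define a second distribution $Q$ on plans. Its profile is the one given by Lemma \ref{lem:profile}, and the vectors $\xi$ are chosen while the procedure runs. If
\[
|\hat x(w)|\ge2\lambda_l\qquad\text{and}\qquad|\hat h(w)|<\lambda_l ,
\]
choose $\xi$ uniformly among the sign vectors with $\langle\xi,\hat x(w)-\hat h(w)\rangle\ge\lambda_l/2$. By Lemma \ref{lem:ball}(a) and symmetry, these make up at least $3/32$ of all sign vectors. At every other row take $\xi=0$.

Give each row of level $l$ the weight $\lambda_l^2$, and let $T_{\rm hint}$, $T_{\rm hit}$, $T_{\rm miss}$ be the total weights of the three kinds of rows. Under $Q$, no visited row with $|\hat x(w)|\ge2\lambda_l$ is skipped. Each $w$ belongs to $r=m/n$ rows, so \eqref{eq:mass} gives
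\begin{equation}\label{eq:total}
T_{\rm hint}+T_{\rm hit}+T_{\rm miss}\ge c_0m .
\end{equation}
A hint satisfies the hypothesis of Lemma \ref{lem:learn} with error zero. By \eqref{eq:rows}, a hit satisfies it with error $\sqrt m\,|(Ax)(i,w)|$. Since $\eps\le1/2$, that lemma gives
\begin{equation}\label{eq:budget}
\eps^2(T_{\rm hint}+T_{\rm hit})\le C\Gamma+4m\|Ax\|_2^2 .
\end{equation}
Both inequalities hold for every plan in the support of $Q$.

\subsection*{Comparison of the two distributions}
Let $P_l$ and $Q_l$ be the laws of the first $l$ levels of the plan. These levels determine $Y_l$. By Jensen's inequality and \eqref{eq:event},
\begin{equation}\label{eq:jensen}
\E_Q\Big[Y_l-\log\frac{Q_l}{P_l}\Big]\le\log\E_P\,e^{Y_l}\le u+l .
\end{equation}
The profile contributes $\log(1/\pi_l(E_1,\ldots,E_l))$ to $\log(Q_l/P_l)$. A row with $\xi=0$ contributes $\kappa$. A hint contributes at most
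\[
C_2=\log\frac{32}{3(1-e^{-\kappa})}.
\]

Multiply \eqref{eq:jensen} by $\lambda_l^2-\lambda_{l+1}^2$ for $l<l_0$ and by $\lambda_{l_0}^2$ for $l=l_0$, and add. A row of level $l$ then receives exactly its weight $\lambda_l^2$. The visited rows have total weight at most $m$, by \eqref{eq:mass}. Using \eqref{eq:code} and $\sum_ll\lambda_l^2\le t\le\Psi$, we get
\[
\E_Q\big[\beta T_{\rm miss}-C_1T_{\rm hit}-C_2T_{\rm hint}\big]
\le C\Psi+\kappa m+tu\le C\Psi+\tfrac12c_0\beta m .
\]
By \eqref{eq:total}, \eqref{eq:budget} and $\beta\ge\beta_0$, the left side is at least
\[
c_0\beta m-C\beta\eps^{-2}\big(\Gamma+m\|Ax\|_2^2\big).
\]
After division by $\beta m$ we obtain
\[
\frac{c_0}{2}\le\frac{C\Psi}{\beta m}+\frac{C\Gamma}{\eps^2m}+\frac{C}{\eps^2}\|Ax\|_2^2 .
\]
If the constant in \eqref{eq:hyp} is large enough, the first two terms on the right add up to at most $c_0/4$. Hence $\|Ax\|_2\ge c\eps$.

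This proves \eqref{eq:robust} when $\|v\|_1\le4\sqrt s\,\|v\|_2$, and for all other $v$ it is trivial. For $v=x^\sharp-x$, the inequality $\|x^\sharp\|_1\le\|x\|_1$ gives
\[
\|v\|_1\le2\|v_S\|_1+2\|x_{S^c}\|_1\le2\sqrt s\,\|v\|_2+2\|x_{S^c}\|_1 .
\]
Substituting this and $\|Av\|_2\le2\eta$ into \eqref{eq:robust} completes the proof of Theorem \ref{thm:robust}. \qed

\subsection*{Proof of Theorem \ref{thm:main}(a)}
Take $\eps=\min\{1/2,K^{-1/4}\}$, which is at least $1/L$. Then $\log(1/\eps)\ge\frac14\log K$, and
\[
\eps^{-2}\Gamma\le4\sqrt K\,\Gamma\le\frac{4K\Gamma}{\log K}\le\frac{4(2\Gamma+\Psi)}{\log K}\le12m_* .
\]
So $m\ge Cm_*$, with $C$ large, implies \eqref{eq:hyp}. Theorem \ref{thm:robust} with $\eta=0$ gives recovery. Finally,
\[
\frac mt\log\frac1\eps\ge\frac C4\log(en),\qquad
\frac mt\ge\max\Big\{C,\frac mn\Big\}\ge\sqrt C\,\log\frac mn .
\]
For large $C$, the failure probability $\eps^{cm/t}$ is therefore at most $1/m$. \qed

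\section{Proof of failure (Proposition \ref{prop:rip} and Theorem \ref{thm:main}(b))}

Let $s\ge2$, and let $q=2^d\ge1$ be the least power of two with $2n/q\le s$. Then
\[
n/t\le q\le4n/t,\qquad d+1\ge\log(en/t).
\]
Put $M=rq$, so that $M\le4m/t$. The data attached to $w\in G$ will be the vectors $\theta(i,w)$, $i\le r$. The numerical hypotheses of Lemma \ref{lem:random} hold whenever
\begin{equation}\label{eq:alpha}
\Psi\ge50m\qquad\text{and}\qquad\alpha^{1/r}\ge e^{-\Psi/(32m)} .
\end{equation}
Indeed, the first condition gives $50\le50m/t\le\log^2(en)$. Hence $n\ge3$ and $q\le0.08\log^2(en)\le n^{1/4}$. The second gives
\[
q\log\frac1\alpha\le\frac{M\Psi}{32m}\le\frac18\log(en)\log\frac{en}t\le\frac14(d+1)\log n .
\]

\subsection*{Proof of Proposition \ref{prop:rip}}
Let $\rho=4e^{-\Psi/(32m)}$, which is less than one. Call $w$ good if $|\theta_1(i,w)+\theta_2(i,w)|\le\rho$ for all $i$. By Lemma \ref{lem:ball}(c), $\alpha\ge(\rho/4)^r$, so \eqref{eq:alpha} holds. Take $F$ from Lemma \ref{lem:random}, and let $x=x_{F,a}$ with $a=(1,1,0,\ldots,0)$. This vector is $s$-sparse, and
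\[
\|Ax\|_2^2\le M\rho^2/m=\rho^2q/n\le\rho^2\|x\|_2^2 .
\]
This proves the proposition. \qed

\subsection*{Proof of Theorem \ref{thm:main}(b)}
Since $N>m$, recovery of sparsity $s$ requires $m\ge2s$. Then $N\ge4s$, and Proposition \ref{prop:known}(a) with $k=\lfloor s/2\rfloor$ shows that it also requires $m\ge c_1\Gamma$. We may assume both inequalities, since otherwise recovery fails for every matrix.

If $c\le c_1/2$, the hypothesis $m\le cm_*$ now implies
\begin{equation}\label{eq:small}
m\log K\le2c\Psi .
\end{equation}
In particular $\log^2(en)\ge\Psi/m\ge1/(3c)$. For small $c$ it follows that $\Psi\ge50m$, that $8n^{-1/4}\le0.01$, and that
\[
K\ge\min\{L,\ 2+m/\Gamma\}.
\]
By \eqref{eq:small}, condition \eqref{eq:alpha} holds for small $c$ as soon as
\begin{equation}\label{eq:goal}
\alpha\ge K^{-Cr}
\end{equation}
with an absolute constant $C$. In each of three cases we define good points so that \eqref{eq:goal} holds, and show that the subspace $F$ supplied by Lemma \ref{lem:random} prevents recovery.

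\medskip
\emph{Case 1: $L\le2+m/\Gamma$.} Here $K=L$. Call $w$ good if $\theta_1(i,w)=-\theta_2(i,w)$ for all $i$, so that $\alpha=L^{-r}$. For $a=(1,1,0,\ldots,0)$, the vector $x_{F,a}$ is a nonzero $s$-sparse element of the kernel of $A$.

\medskip
In the other two cases $K\ge2+m/\Gamma$. Write
\[
R=m/s\ge2,\qquad H=\log(eN/s),\qquad\text{so that}\qquad K\ge2+R/H .
\]
Let $\sigma\ge2$ be the largest even integer with $\sigma n/q\le s$. Then $\sigma n/q\ge s/2$, and so
\begin{equation}\label{eq:Msigma}
R\le M/\sigma\le2R .
\end{equation}
If $\sigma>2$, then $q=1$ and $\sigma\le s/n\le r/2$. Since $b\ge2r$, we always have $\sigma\le b$.

Let $a\in\R^b$ consist of $\sigma$ ones followed by zeros, and put $x=x_{F,a}$. This vector is $s$-sparse and $\|x\|_1=\sigma$. The vector $y=\sqrt m\,Ax$ has entries
\[
y(i,w)=1_F(w)\sum_{j\le\sigma}\theta_j(i,w).
\]
For a number $\rho\le1$ chosen below, every good point will satisfy
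\begin{equation}\label{eq:good}
\Big|\sum_{j\le\sigma}\theta_j(i,w)\Big|\le\rho\sqrt\sigma\qquad(1\le i\le r).
\end{equation}
By \eqref{eq:Msigma}, this gives
\begin{equation}\label{eq:y}
\|y\|_\infty\le\rho\sigma,\qquad\|y\|_2\le\rho\sigma\sqrt{2R}.
\end{equation}
It remains to find $z$ with $Az=Ax$ and $\|z\|_1<\sigma$.

\medskip
\emph{Case 2: $L>2+m/\Gamma$ and $N/s>C_3R^4$,} where $C_3$ is a large constant. Let $J=b-\sigma$. The choice of $q$ gives $q\le\max\{1,4n/s\}\le4R$, so
\[
\frac bM=\frac{N/s}{Rq}\ge\frac{N/s}{4R^2}\ge\frac{\sqrt{C_3}}{4}\sqrt{N/s}.
\]
Since $\sigma\le M$, we can fix $C_3$ so that $J\ge C_0M$ and $\log(eJ/M)\ge H/2$.

For each $j>\sigma$, restrict $\theta_j$ to the $M$ rows with $w\in F$. Let $\mathcal H_F$ be the event that the absolute convex hull of these $J$ vectors contains every $v$ with $\|v\|_\infty\le c_2$ and $\|v\|_2\le c_2\sqrt H$. By Proposition \ref{prop:known}(c), this event has probability at least $1/2$ for a suitable $c_2\le1$.

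Call $w$ good if \eqref{eq:good} holds with
\[
\rho=\frac{c_2}{4}\min\big\{1,\sqrt{H/R}\big\}.
\]
Goodness depends only on the first $\sigma$ blocks, so it is independent of $\mathcal H_F$. By Lemma \ref{lem:ball}(c), $\alpha\ge(\rho/12)^r$. Since $K\ge2+R/H$, this gives \eqref{eq:goal}.

By \eqref{eq:y}, the vector $2y/\sigma$ lies in the hull. Hence $y=\sum_{j>\sigma}a'_j\theta_j$ on these rows, for some $a'$ supported on $j>\sigma$ with $\|a'\|_1\le\sigma/2$. The vector $z=x_{F,a'}$ satisfies $Az=Ax$ and $\|z\|_1\le\sigma/2$.

\medskip
\emph{Case 3: $L>2+m/\Gamma$ and $N/s\le C_3R^4$.} Now $H\le C\log R$, so $\log K\ge c_3\log R$. Let $J=\lfloor3r/2\rfloor$, and let $B_w$ be the $r\times J$ matrix of the entries $\theta_j(i,w)$ in the last $J$ blocks. Since $r-1\le2J/3$, Proposition \ref{prop:known}(b) provides $c_4\le1$ such that, with probability at least $c_4$, all $r$ singular values of $B_w$ are at least $c_4\sqrt J$. Call $w$ good if this happens and \eqref{eq:good} holds with $\rho=c_4/(2\sqrt R)$.

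If $\sigma>2$, then $\sigma+J\le2r\le b$, so the two conditions are independent. If $\sigma=2$, then $B_w$ does not involve the first block, because $J\le2r-1<b$. In that case we condition on all the other blocks. Either way, Lemma \ref{lem:ball}(c) gives $\alpha\ge c_4(\rho/12)^r$, which implies \eqref{eq:goal}.

Define $z$, supported on the last $J$ blocks, by letting $\hat z(w)$ be the solution of least norm of $B_w\hat z(w)=y(\cdot,w)$ for $w\in F$, and $\hat z(w)=0$ for $w\notin F$. Then $Az=Ax$. By \eqref{eq:rows} and \eqref{eq:y},
\[
\|z\|_1\le\sqrt{Jn}\,\|z\|_2=\Big(J\sum_{w\in F}|\hat z(w)|^2\Big)^{1/2}\le\frac{\|y\|_2}{c_4}\le\frac{\sigma}{\sqrt2}.
\]

In every case, recovery fails with probability at least $1-8n^{-1/4}\ge0.99$. \qed

\section{Proof of the bounds for arbitrary diagonals (Theorem \ref{thm:all})}

Here $r=1$, and we write $\theta_j(w)$ for the diagonal entries. Fix $q=2^d\ge2$. If $|\theta_1(w)|\le|\theta_2(w)|$, write $\theta_1(w)=g(w)\theta_2(w)$. Otherwise write $\theta_2(w)=g(w)\theta_1(w)$. In both cases we can take $g(w)\in[-1,1]$. Divide $[-1,1]$ into $q$ equal intervals. Color $w$ according to which of the two cases occurs and which interval contains $g(w)$. This uses at most $2q$ colors.

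Suppose that an affine subspace $F$ with $q$ points has a single color. By symmetry, assume that the first case occurs on $F$, and let $g_0$ be the midpoint of the interval. Let $x=x_{F,a}$ with $a=(1,-g_0,0,\ldots,0)$, and define $z$ by
\[
\hat z(w)=1_F(w)\,\big(0,\ g(w)-g_0,\ 0,\ldots,0\big).
\]
Then $Az=Ax$, and
\[
\|z\|_1\le\sqrt m\,\|z\|_2=\Big(\sum_{w\in F}(g(w)-g_0)^2\Big)^{1/2}\le q^{-1/2}<1\le\|x\|_1 .
\]
Since $x$ is $(2m/q)$-sparse, we conclude that $s_*(A)<2m/q$.

For (a), some color has density at least $1/(2q)$. Lemma \ref{lem:cube} supplies $F$ whenever $(4q)^q\le m$, which allows $q\asymp\log m/\log\log m$. If the entries take at most $L$ values, then the pair $(\theta_1(w),\theta_2(w))$ is constant on a set of density at least $L^{-2}$. Choosing $g$ as a function of this pair makes that set monochromatic. Lemma \ref{lem:cube} now supplies $F$ whenever $(2L^2)^q\le m$, which allows $q\asymp\log m/\log L$.

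For (b), again choose $g$ as a function of the pair. The colors are then independent and identically distributed, and one of them has probability $\alpha\ge1/(2q)=2^{-(d+1)}$. Lemma \ref{lem:random} applies whenever $q\le\frac14\log_2m$. The largest such power of two exceeds $\frac18\log_2m$, so $s_*(A)\le16m/\log_2m$ with the stated probability.

If in any of these arguments no $q\ge2$ is admissible, the claimed bound follows from $s_*(A)\le m/2$. \qed

\end{document}
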